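\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}

\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\E}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\Prv}[1]{\Pr\!\left[#1\right]}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof That Gaussian Fading Is the Worst Fading Without a Mass Point at Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Koch and Lapidoth proved that, on a peak-power limited,
  single-antenna, non-coherent flat-fading channel, Gaussian fading
  minimizes the capacity pre-log over the stationary and ergodic
  fading processes that share a spectral distribution function and
  have no mass point at zero. A short proof of their theorem is given,
  based on one linear predictor and Fano's inequality. It needs no
  differential entropies, no determinants, and no appeal to Szeg\H{o}'s
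  theorem. When a mass point at zero is allowed, the same proof shows
  that the pre-log is at least the Gaussian pre-log times the
  probability that the fading is nonzero.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns communication at high signal-to-noise ratio (SNR)
over a single-antenna, peak-power limited fading channel whose
terminals know only the statistics of the fading. Koch and Lapidoth
\cite{kl06}, \cite{kl10} showed that a stationary and ergodic fading
process without a mass point at zero has a capacity pre-log no smaller
than that of the Gaussian process with the same spectrum. We give a
simpler proof, in which the receiver predicts the fading well enough
to read off the next input symbol. We first fix the model and the
notation.

\subsection{Channel Model}

At time $k$, an input $x_k\in\mathbb{C}$ produces the output
\begin{equation}
  Y_k = H_k x_k + Z_k .
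\end{equation}
The noise samples $Z_k$ are independent and identically distributed
(IID) circularly-symmetric complex Gaussians of variance $\sigma^2$.
The fading $\{H_k\}$ is a complex, stationary and ergodic process with
mean $d$ and variance one. Its spectral distribution function
$F(\cdot)$ satisfies
\begin{equation}
  \label{eq:spectrum}
  \E{(H_{k+j}-d)(H_k-d)^*}
  = \int_{-1/2}^{1/2} e^{\ii 2\pi j\lambda}\dd F(\lambda),
\end{equation}
so $\mathrm{d}F$ is a probability measure. The fading, the noise, and
the input sequence are mutually independent. We identify the harmonics
$\pm 1/2$, so that $[-1/2,1/2]$ is a circle. All integrals are over
this circle, $\mu$ is the Lebesgue measure on it, and logarithms are
natural.

\subsection{The Pre-Log}

For a peak amplitude $\mathsf{A}$, put
$\SNR\triangleq\mathsf{A}^2/\sigma^2$. The capacity is
\begin{equation}
  C(\SNR) = \lim_{n\to\infty}\frac{1}{n}\sup I(X_1^n;Y_1^n),
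\end{equation}
where the supremum runs over the laws of $X_1^n=(X_1,\ldots,X_n)$
under which $|X_k|\le\mathsf{A}$ for all $k$ almost surely. Its
pre-log is
\begin{equation}
  \Pi \triangleq \varlimsup_{\SNR\to\infty}\frac{C(\SNR)}{\log\SNR}.
\end{equation}
Lapidoth \cite{lapidoth05} proved that if $\{H_k-d\}$ is
circularly-symmetric and Gaussian, then $\Pi$ equals
\begin{equation}
  \label{eq:p}
  p \triangleq \mu\left(\left\{\lambda : F'(\lambda)=0\right\}\right).
\end{equation}
To say that Gaussian fading is the worst is therefore to say that
$\Pi\ge p$. Our proof of this inequality does not use Lapidoth's
result.

\subsection{The Main Result}

\begin{theorem}
  \label{thm:main}
  Let the fading $\{H_k\}$ be stationary and ergodic, with mean $d$,
  variance one, and spectral distribution function $F(\cdot)$. Then
  \begin{equation}
    \label{eq:main}
    \Pi \ge p\,\Prv{H_1\neq 0}.
  \end{equation}
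  In particular, if $\Prv{H_1=0}=0$, then
  \begin{equation}
    \label{eq:kl}
    \Pi \ge \mu\left(\left\{\lambda : F'(\lambda)=0\right\}\right).
  \end{equation}
\end{theorem}

The second assertion is the theorem of Koch and Lapidoth. Their proof
subtracts the penalty $I(H_1^n;Y_1^n|X_1^n)$ from the coherent mutual
information, which it estimates through differential entropies.
Following Deng and Haimovich \cite{deng04}, it bounds the penalty by
the logarithm of a Toeplitz determinant. The growth rate of this
determinant is taken from Szeg\H{o}'s theorem in \cite{kl10}, and from
the formula for the Gaussian entropy rate in \cite{kl06}. The resulting
spectral integral is then analyzed at high SNR. For general fading this
gives $\Pi\ge p-\Prv{H_1=0}$, which \eqref{eq:main} implies.

We use none of these steps. The proof below makes rigorous a heuristic
offered in \cite[Sec.~7]{kl10}, namely that Gaussian fading should be
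the worst because it is the hardest to predict. Its ingredients have
precedents. Prediction from past inputs and outputs underlies the lower
bounds for Gaussian fading of Lapidoth \cite{lapidoth05} and of Chen and
Veeravalli \cite{chen07}. Those bounds exploit a prediction error that
is Gaussian and independent of the prediction. We do without these
properties by combining a minimum-distance argument with Fano's
inequality, a standard device in the study of degrees of freedom (see,
e.g., \cite{motahari14}). The construction of a prediction filter from
the exponential of a polynomial is classical \cite{helson58}.

Section~\ref{sec:lb} bounds the capacity from below at a fixed SNR, and
Section~\ref{sec:asymptotic} deduces Theorem~\ref{thm:main}.

\section{A Capacity Lower Bound}
\label{sec:lb}

Capacity depends on $\mathsf{A}$ and $\sigma$ only through their ratio,
so we set $\mathsf{A}=3$ and $\sigma^2=9/\SNR$. We assume that
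$\SNR\ge 9$, i.e., $\sigma\le1$. Fix a positive integer $M$, and let
the inputs be IID and uniform over the grid
\begin{equation}
  \mathcal{X} \triangleq
  \left\{\frac{a+\ii b}{M} : a,b\in\{M,\ldots,2M-1\}\right\}.
\end{equation}
Its $M^2$ points have moduli in $[1,3]$ and are at least $1/M$ apart.

Suppose that, for every $k$ larger than some $m$, a guess
$\hat X_k\in\mathcal{X}$ is computed from $(X_1^{k-1},Y_1^k)$. Then
\begin{align}
  I(X_1^n;Y_1^n)
  &= \sum_{k=1}^n I\bigl(X_k;X_1^{k-1},Y_1^n\bigr)\nonumber\\
  &\ge \sum_{k=m+1}^n
  \Bigl(\Pr[\hat X_k=X_k]\log M^2-\log 2\Bigr).
  \label{eq:fano}
\end{align}
Here the equality is the chain rule for independent inputs. The
inequality drops the first $m$ terms and applies Fano's inequality
\cite{cover91} to the others. It remains to find good guesses, for
which we need a prediction filter and a detector.

We begin with the filter. Put
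$\mathrm{d}\nu\triangleq\mathrm{d}F+\sigma^2\dd\lambda$. We claim that
there is a polynomial $g(z)=\sum_{j=0}^m g_jz^j$ with
\begin{equation}
  \label{eq:filter}
  g_0=1
  \quad\text{and}\quad
  \int \bigl|g(e^{-\ii2\pi\lambda})\bigr|^2\dd\nu(\lambda)
  < 4\sigma^{2p}.
\end{equation}
Indeed, the absolutely continuous part of $\mathrm{d}F$ has density
$F'$, and its singular part is carried by a $\mu$-null set. Removing a
$\mu$-null set from $\{F'=0\}$ thus leaves a Borel set $\mathcal{B}$
with $\mu(\mathcal{B})=p$ and $\int_{\mathcal{B}}\mathrm{d}F=0$. The
two-valued function
$u\triangleq(p-\mathbf{1}_{\mathcal{B}})\log\sigma^2$ has
$\int u\dd\lambda=0$ and
\begin{equation}
  \label{eq:step}
  \int e^{u}\dd\nu
  = \sigma^{2p}\left(\frac{\nu(\mathcal{B})}{\sigma^2}
    +\nu(\mathcal{B}^{\mathrm{c}})\right)
  \le 2\sigma^{2p},
\end{equation}
because $\nu(\mathcal{B})=\sigma^2p$ and
$\nu(\mathcal{B}^{\mathrm{c}})=1+\sigma^2(1-p)\le 2-p$.
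Like every bounded real Borel function, $u$ is the $\nu$-almost
everywhere limit of a uniformly bounded sequence of real trigonometric
polynomials $u_\ell$ (by the theorems of Lusin and Weierstrass
\cite[Thms.~2.24 and 4.25]{rudin87}). Since $\nu\ge\sigma^2\mu$, bounded
convergence gives both $\int u_\ell\dd\lambda\to0$ and
$\int e^{u_\ell}\dd\nu\to\int e^u\dd\nu$. For large $\ell$, the function
$v\triangleq u_\ell-\int u_\ell\dd\lambda$ therefore satisfies
$\int e^v\dd\nu<4\sigma^{2p}$. As $v$ is a real trigonometric polynomial
with no constant term, we can write
$v(\lambda)=2\operatorname{Re}q(e^{-\ii2\pi\lambda})$ for a polynomial
$q$ with $q(0)=0$. Then $e^{q}$ equals $1$ at the origin and has squared
modulus $e^v$ on the unit circle, where its Taylor series converges
uniformly. A long enough partial sum of that series satisfies
\eqref{eq:filter}.

We now describe the detector. Let
\begin{equation}
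  R_k \triangleq \frac{Y_k}{X_k} = H_k+\frac{Z_k}{X_k}
\end{equation}
and, for $k>m$,
\begin{equation}
  D_k \triangleq \sum_{j=0}^m g_j\,(R_{k-j}-d).
\end{equation}
The variables $Z_k/X_k$ have mean zero and variance at most $\sigma^2$,
and they are uncorrelated with one another and with the fading. Hence,
by \eqref{eq:spectrum} and \eqref{eq:filter},
\begin{equation}
  \label{eq:mse}
  \E{|D_k|^2}
  \le \int \bigl|g(e^{-\ii2\pi\lambda})\bigr|^2\dd\nu(\lambda)
  < 4\sigma^{2p}.
\end{equation}
Because $g_0=1$, the prediction $\hat R_k\triangleq R_k-D_k$ depends
only on past inputs and outputs. We may therefore take as our guess
\begin{equation}
  \hat X_k \triangleq \operatorname*{arg\,min}_{x\in\mathcal{X}}
  \left|\frac{Y_k}{x}-\hat R_k\right|,
\end{equation}
with ties broken by a fixed rule.

The true input achieves the value $|D_k|$ in this minimization, so
$Y_k/\hat X_k$ and $Y_k/X_k$ both lie within $|D_k|$ of $\hat R_k$. If
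$\hat X_k\neq X_k$, it follows that
\begin{equation}
  2|D_k| \ge \left|\frac{Y_k}{\hat X_k}-\frac{Y_k}{X_k}\right|
  = |R_k|\,\frac{|X_k-\hat X_k|}{|\hat X_k|}
  \ge \frac{|R_k|}{3M}.
\end{equation}
Since $|H_k|\le|R_k|+|Z_k|$, a wrong guess thus forces
\begin{equation}
  |H_k| \le 6M|D_k|+|Z_k|.
\end{equation}
By \eqref{eq:mse}, the right-hand side has mean at most
$12M\sigma^p+\sigma\le13M\sigma^p$. For every $\Gamma>0$, Markov's
inequality and stationarity now give
\begin{equation}
  \label{eq:correct}
  \Pr[\hat X_k=X_k] \ge \Prv{|H_1|\ge\Gamma}-\frac{13M\sigma^p}{\Gamma}.
\end{equation}

We insert \eqref{eq:correct} into \eqref{eq:fano}, divide by $n$, and
let $n\to\infty$. As $m$ does not depend on $n$, we obtain
\begin{equation}
  \label{eq:LB}
  C(\SNR) \ge
  \left(\Prv{|H_1|\ge\Gamma}-\frac{13M\sigma^p}{\Gamma}\right)\log M^2
  -\log2
\end{equation}
for all $\SNR\ge9$, all $\Gamma>0$, and all positive integers $M$.

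\section{Asymptotic Analysis}
\label{sec:asymptotic}

Theorem~\ref{thm:main} is trivial for $p=0$. For $p>0$, fix
$0<\alpha<p$ and $\Gamma>0$, and choose
$M=\lceil\sigma^{-\alpha}\rceil$. As $\SNR=9/\sigma^2$ tends to
infinity, $M\sigma^p\to0$ and $\log M^2/\log\SNR\to\alpha$. So
\eqref{eq:LB} gives
\begin{equation}
  \Pi \ge \alpha\,\Prv{|H_1|\ge\Gamma}.
\end{equation}
Letting $\alpha\uparrow p$ and $\Gamma\downarrow0$ proves
\eqref{eq:main}, and with it Theorem~\ref{thm:main}.
\hfill$\blacksquare$

\section{Summary and Conclusion}
\label{sec:conclusion}

If $F'$ vanishes on a set of measure $p$, then a linear filter predicts
$Y_k/X_k$ with mean-square error $O(\SNR^{-p})$, whatever the law of
the fading. Unless the fading is close to zero, this accuracy suffices
to tell $\SNR^{\alpha}$ input points apart for any $\alpha<p$. Fano's
inequality turns this observation into the theorem of Koch and
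Lapidoth.

Equality can hold in \eqref{eq:main} even when there is a mass point at
zero. In the example of \cite[Sec.~5.2]{kl10}, a Gaussian process with
a flat spectrum on $|\lambda|\le W$, where $0<W<1/8$, is set to zero at
either all even or all odd times according to an independent fair
coin. It is shown there that $p=1-4W$, so \eqref{eq:main} gives
$\Pi\ge(1-4W)/2$. Revealing the coin to the receiver cannot decrease
the mutual information. It leaves, on half of the time slots, a
Gaussian fading channel whose spectrum is flat on $|\lambda|\le2W$ and
whose pre-log is $1-4W$ by \cite{lapidoth05}. The other slots carry
only noise. The pre-log of this example is therefore exactly
$(1-4W)/2$.

\begin{thebibliography}{9}

\bibitem{kl06}
T.~Koch and A.~Lapidoth, ``Gaussian fading is the worst fading,'' in
\emph{Proc. IEEE Int. Symp. Inf. Theory}, Seattle, WA, 2006.
arXiv:cs/0601009.

\bibitem{kl10}
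T.~Koch and A.~Lapidoth, ``Gaussian fading is the worst fading,''
\emph{IEEE Trans. Inf. Theory}, vol.~56, no.~3, pp.~1158--1165, 2010.
Section numbers refer to arXiv:0902.3372.

\bibitem{lapidoth05}
A.~Lapidoth, ``On the asymptotic capacity of stationary Gaussian fading
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~2,
pp.~437--446, 2005.

\bibitem{deng04}
X.~Deng and A.~M. Haimovich, ``Information rates of time varying
Rayleigh fading channels,'' in \emph{Proc. IEEE Int. Conf. Commun.},
Paris, France, 2004.

\bibitem{chen07}
J.~Chen and V.~V. Veeravalli, ``Capacity results for block-stationary
Gaussian fading channels with a peak power constraint,'' \emph{IEEE
Trans. Inf. Theory}, vol.~53, no.~12, 2007. arXiv:cs/0605137.

\bibitem{motahari14}
A.~S. Motahari, S.~Oveis-Gharan, M.-A. Maddah-Ali, and A.~K. Khandani,
``Real interference alignment: Exploiting the potential of single
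antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8,
2014.

\bibitem{helson58}
H.~Helson and D.~Lowdenslager, ``Prediction theory and Fourier series
in several variables,'' \emph{Acta Math.}, vol.~99, pp.~165--202, 1958.

\bibitem{cover91}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}.
Wiley, 1991.

\bibitem{rudin87}
W.~Rudin, \emph{Real and Complex Analysis}, 3rd~ed. McGraw-Hill, 1987.

\end{thebibliography}

\end{document}
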